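# Why Lottery Tickets Need an Extra Layer: Pruning as Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis states that a wide random ReLU network can be pruned, without training, to approximate a given target network. Existing proofs with polynomial width use a random network that is deeper than the target. In this paper, we determine the width needed when the depths are equal, up to logarithmic factors in the exponent. We view a pruned weight as a stochastic rounding of the target weight, and study the *quasi neural network* obtained by averaging over the rounding. Consider targets with input dimension and width $d$ and spectral norms at most one. If their first-layer entries are at most $1/\sqrt d$, then width $\mathrm{poly}(d,L)\exp(\tilde O(\varepsilon^{-2}))$ suffices for accuracy $\varepsilon$ at every depth $L$. Without the condition on the entries, width $\mathrm{poly}(L)\exp(\tilde O(d^{1/4}\varepsilon^{-2}))$ suffices. We show that both exponents are necessary for two-layer targets in high dimension. Hence the hypothesis with polynomial width requires exactly one extra layer.

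## 1 Introduction

A network with random weights often contains a subnetwork that performs well without any training (Zhou et al., 2019). Ramanujan et al. (2020) observed that such subnetworks approach the accuracy of trained networks when a fixed architecture is made wider, and conjectured that this holds in general. The conjecture is known as the strong lottery ticket hypothesis.

Its proofs change the depth as well as the width. Malach et al. (2020) approximate a target of depth $L$ by pruning a random network of depth $2L$ and polynomial width. Burkholz (2022) reduced the depth to $L+1$. The remaining extra layer makes many copies of each input coordinate, so that a target weight can be assembled from many random weights. At depth $L$, a first-layer neuron has one random weight per coordinate and can only keep it or delete it. To the best of our knowledge, it has remained open whether polynomial width suffices in this case. Waiting for a random neuron to land near each target neuron takes width exponential in the dimension.

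In this paper, we answer the question with an idea that Zhang, Yin and Wang (2022) developed for quantized networks. They treat binary weights as random variables with prescribed means. Averaging over them gives a real-valued quasi neural network whose activation is smoothed by the rounding noise, and whose spectrum therefore decays exponentially. A pruned weight is also a random variable whose mean we can prescribe, but whose variance we cannot make small. The cost of undoing the resulting smoothing turns out to be the required width. Our main contributions are as follows:

- For the targets of Malach et al. (2020), whose entries are small, we prove the hypothesis at equal depth with width polynomial in the dimension and the depth, for every fixed accuracy (Theorem 3).
- For the targets of Pensia et al. (2020), where only spectral norms are bounded, we prove that width $\mathrm{poly}(L)\exp(\tilde O(d^{1/4}\varepsilon^{-2}))$ suffices (Theorem 5).
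- We prove lower bounds $\exp(\Omega(\varepsilon^{-2}))$ and $\exp(\Omega(d^{1/4}\varepsilon^{-2}))$ for two-layer targets in the two classes (Theorem 6). They apply to every pruning method. In the second class, polynomial width fails even at constant accuracy.

## 2 Related work

**Strong lottery tickets.** Pensia et al. (2020) and Orseau et al. (2020) reduced the overparameterization at depth $2L$ to a logarithmic factor. Pensia et al. also proved a logarithmic lower bound on this factor by counting subnetworks. Our treatment of the layers after the first follows Burkholz (2022) in keeping many copies of each target neuron. Pruning whole neurons of a two-layer network amounts to using random features (Malach et al., 2020), which cannot efficiently approximate a single neuron (Yehudai and Shamir, 2019). That lower bound does not cover the pruning of weights, where each random neuron offers $2^d$ features.

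**Networks with stochastic weights.** Zhang et al. (2022) use the quasi neural network to study the tangent kernel of binary weight networks, and do not consider pruning. Zhou et al. (2019) train Bernoulli masks empirically. Manita et al. (2022) represent a network as the mean of a signed combination of dropout networks, with exponentially many terms.

**Techniques from other areas.** Extrapolating from several noise levels to zero noise is Richardson's method, used in statistics by Cook and Stefanski (1994). The dyadic splitting in Lemma 4 is modeled on quantum mean estimation (Heinrich, 2002). Our lower bound combines distributions with matching moments (Lepski et al., 1999; Cai and Low, 2011) with Gaussian noise orthogonal to the hidden directions (Diakonikolas et al., 2017).

## 3 Preliminary

### 3.1 Fourier representation of ReLU

Let $\psi(t)=\max(t,0)$. Then
$$\psi(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega. \tag{1}$$
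For a signed measure $\mu$, write $\hat\mu(\xi)=\int e^{i\xi\cdot w}d\mu(w)$. If $\mu$ has bounded support and total mass one, (1) gives
$$\int\psi(w\cdot x)\,d\mu-\psi(a\cdot x)=\frac12\Big(\int w\,d\mu-a\Big)\cdot x+\frac1\pi\int_0^\infty\frac{\mathrm{Re}\big(e^{i\omega a\cdot x}-\hat\mu(\omega x)\big)}{\omega^2}\,d\omega. \tag{2}$$

### 3.2 Stochastic rounding

A stochastic rounding of $a\in\mathbb R^d$ is a random vector $w$ with independent coordinates and mean $a$. In the setting of Zhang et al. (2022), $w\cdot x$ is asymptotically Gaussian with some variance $\varsigma^2$. Averaging then multiplies frequency $\omega$ in (1) by $e^{-\varsigma^2\omega^2/2}$.

This suggests that reducing the error from $\varsigma$ to $\varsigma/\sqrt T$ costs a factor $e^{\Theta(T)}$. We need such a statement for all inputs, including sparse ones for which the central limit theorem fails. We therefore work with exact characteristic functions.

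## 4 Approximation by pruned neural network

### 4.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\delta_a$ for the point mass at $a$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\varepsilon,\delta\in(0,1)$.

### 4.2 Problem statement

A target of depth $L\ge2$ is a function
$$f(x)=W_L\psi(W_{L-1}\cdots\psi(W_1x)),\qquad x\in\mathbb R^d.$$
Let $\mathcal F(d,L)$ be the set of targets in which every $W_\ell$ has at most $d$ rows and $\|W_\ell\|\le1$. We call a target *flat* if the entries of $W_1$ are at most $1/\sqrt d$ in absolute value.

**Assumption 1.** The random network has the same depth, input dimension and output dimension as the target. Its hidden layers have width $N$, and its weights are independent and uniform on $[-1,1]$.

A *subnetwork* is obtained by setting some weights to zero. It is an *$\varepsilon$-ticket* for $f$ if its function $g$ satisfies $\|g(x)-f(x)\|\le\varepsilon$ whenever $\|x\|\le1$. We ask how large $N$ must be for an $\varepsilon$-ticket to exist.

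### 4.3 Quasi neural network

Call a probability measure on $[-1,1]$ *available* if it consists of an atom at $0$ and a density $p\le1/2$. Keeping a uniform weight $w$ with probability $2p(w)$ produces exactly this law.

**Definition 2.** A *pruning rule* receives a uniform vector in $[-1,1]^d$ and, possibly using further randomness, returns a pruned vector $\tilde w$ and a real coefficient $r$. Its *cost* is the supremum of $|r|$. Its *quasi neuron* is $q(x)=\mathbb E[r\,\psi(\tilde w\cdot x)]$.

The coefficient $r$ will be implemented by pruning the next layer. The following lemma reduces the problem to the first layer.

**Lemma 1.** *Let $f\in\mathcal F(d,L)$ and $\Lambda\ge1$. Suppose each row of $W_1$ has a pruning rule of cost at most $\Lambda$, and the vector $q$ of their quasi neurons satisfies $\|q(x)-\psi(W_1x)\|\le\varepsilon/4$ for $\|x\|\le1$. If $N\ge(2dL\Lambda/\varepsilon)^C\log(2/\delta)$, then an $\varepsilon$-ticket exists with probability at least $1-\delta$.*

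The proof can be found in Section A.1.

#### 4.3.1 Flat targets

By homogeneity, a row $u$ can be rescaled until its largest entry is a small constant. The rounding noise is then of order $\|u\|_\infty\|x\|$ in the original units.

**Lemma 2.** *For every $u$ with $\|u\|_\infty\le1$ and every integer $T\ge2$, there is a pruning rule of cost at most $T^{CT}$ such that, for all $x$,*
$$|q(x)-\psi(u\cdot x)|\le C\|u\|_\infty\|x\|/\sqrt T.$$

The proof, in Section A.2, extrapolates a two-parameter family of roundings to zero noise.

**Theorem 3.** *Let $f\in\mathcal F(d,L)$, let $u_j$ be the rows of $W_1$, and put $T=2+\varepsilon^{-2}\sum_j\|u_j\|_\infty^2$. An $\varepsilon$-ticket exists with probability at least $1-\delta$ if*
$$N\ge(dL/\varepsilon)^C\,e^{CT\log T}\log(2/\delta).$$
*For a flat target, $T\le2+\varepsilon^{-2}$.*

*Proof.* Apply Lemma 2 to each row with parameter $\lceil C'T\rceil$, where $C'$ is a large constant. The squared errors sum to at most $\varepsilon^2/16$, so Lemma 1 applies. ∎

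#### 4.3.2 General targets

A row with one large entry cannot be scaled up. To give another coordinate a small mean $a$, we must keep weights of size up to about $\sqrt{|a|}$, which leaves variance of order $|a|^{3/2}$. Summed over a column of $W_1$, these variances can reach $d^{1/4}$.

**Lemma 4.** *For every $u$ with $\|u\|\le1$ and every $T\ge Cd^{1/4}$, there is a pruning rule of cost at most $\exp(CT\log^5T)$ such that, for $\|x\|\le1$,*
$$|q(x)-\psi(u\cdot x)|^2\le\frac CT\sum_i\big(|u_i|^{3/2}+T^{-3}\big)x_i^2+CT^{-36}.$$

The proof can be found in Section A.3.

**Theorem 5.** *Let $f\in\mathcal F(d,L)$ and $T=2+d^{1/4}\varepsilon^{-2}$. An $\varepsilon$-ticket exists with probability at least $1-\delta$ if*
$$N\ge L^C\,e^{CT\log^5T}\log(2/\delta).$$

*Proof.* Each column of $W_1$ has norm at most one, so $\sum_j|(W_1)_{ji}|^{3/2}\le d^{1/4}$ by Hölder's inequality. Apply Lemma 4 to each row with parameter $T'=C'T$. Since $d\le T'^4$, the squared errors sum to at most $Cd^{1/4}/T'$. This is at most $\varepsilon^2/16$ for large $C'$, so Lemma 1 applies. ∎

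## 5 Capacity of pruned neural network

### 5.1 Lower bound for two-layer networks

The constructions above use particular random masks. The next theorem shows that no choice of masks does essentially better.

**Theorem 6.** *There are constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-20}$. There exist*

*(a) a flat scalar target $f\in\mathcal F(d,2)$, with $T=\varepsilon^{-2}$, and*

*(b) a scalar target $f\in\mathcal F(d,2)$, with $T=d^{1/4}\varepsilon^{-2}$,*

*such that a random network of width $N\le e^{cT}$ contains no $\varepsilon$-ticket for $f$, with probability at least $1-e^{-cd^{3/4}}$. This remains true if the output weights may be replaced by arbitrary real numbers of magnitude at most $e^{cT}$.*

By homogeneity, the last sentence also covers rescalings of the two layers by a total factor up to $e^{cT}$.

**Proof Sketch:** We construct a signed test measure on the inputs. It detects the kinks of the target neurons, and it carries Gaussian noise in the directions that the target ignores. No pruned neuron is nearly orthogonal to this noise. Under the test, each pruned neuron is therefore a Gaussian-smoothed ReLU as in Section 3.2. The test has $\Omega(T)$ vanishing moments, so it sees only the exponentially small high-frequency part of such a neuron. The full proof is in Appendix B. ∎

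### 5.2 Comparison with deeper networks

The table shows the worst-case width for two-layer targets in the range of Theorem 6, up to factors polynomial in $d$.

| Targets | Equal depth (this paper) | Greater depth (earlier work) |
|---|---|---|
| Flat | $\exp(\tilde\Theta(\varepsilon^{-2}))$ | logarithmic in $1/\varepsilon$ |
| All of $\mathcal F(d,2)$ | $\exp(\tilde\Theta(d^{1/4}\varepsilon^{-2}))$ | logarithmic in $1/\varepsilon$ |

The proof of Lemma 1 explains the difference. Once a feature has $R$ copies, its outgoing weight can be rounded with total variance $O(R^{-1/2})$. Every layer except the first can use such copies.

## 6 Discussion

In this paper, we treated pruning as stochastic rounding and identified the width of an equal-depth lottery ticket with the cost of removing the rounding noise in the first layer. Several questions remain:

1. Our upper bounds hold at every depth, while our lower bounds use depth two. This refutes the general equal-depth statement with polynomial width, but does not give the optimal width at a fixed depth $L\ge3$.
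2. The exponents in the upper and lower bounds differ by logarithmic factors. Can these be removed?
3. The exponent $1/4$ uses the bounded support of the weights. What replaces it under Gaussian initialization?

## References

- R. Burkholz. Most activation functions can win the lottery without excessive depth. *NeurIPS*, 2022.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.
- I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- S. Heinrich. Quantum summation with an application to integration. *Journal of Complexity*, 2002.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
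- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. *ICML*, 2020.
- O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda. Universal approximation in dropout neural networks. *JMLR*, 2022.
- L. Orseau, M. Hutter and O. Rivasplata. Logarithmic pruning is all you need. *NeurIPS*, 2020.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. *NeurIPS*, 2020.
- V. Ramanujan, M. Wortsman, A. Kembhavi, A. Farhadi and M. Rastegari. What's hidden in a randomly weighted neural network? *CVPR*, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.
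- K. Zhang, M. Yin and Y.-X. Wang. Why quantization improves generalization: NTK of binary weight neural networks. arXiv:2206.05916, 2022.
- H. Zhou, J. Lan, R. Liu and J. Yosinski. Deconstructing lottery tickets: Zeros, signs, and the supermask. *NeurIPS*, 2019.

## A Construction of the tickets

### A.1 Proof of Lemma 1

Assign $R$ random neurons, called copies, to each hidden neuron of the target. In the first layer, apply the rule of row $j$ independently to its copies, obtaining coefficients $r_{jt}$ for $t\le R$. In later layers put $r_{jt}=1$.

Consider an edge from copy $t$ of neuron $j$ in layer $\ell$ to a copy of neuron $i$ in layer $\ell+1$, or to output $i$. Its intended weight is $\theta=(W_{\ell+1})_{ij}r_{jt}/R$. We take $R\ge4\Lambda$, so $|\theta|\le\Lambda/R\le1/4$. Keep the edge exactly when its weight lies between $0$ and $2\,\mathrm{sign}(\theta)\sqrt{|\theta|}$. The pruned weight has mean $\theta$, second moment $\frac43|\theta|^{3/2}$, and magnitude at most $2\sqrt{\Lambda/R}$.

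Fix $\|x\|\le1$ and put $\eta=\varepsilon/(4L\sqrt d)$. Let $\bar x_{\ell,j}$ be the average over $t$ of $r_{jt}$ times the output of copy $(j,t)$ in layer $\ell$. First-layer outputs are at most $\sqrt d$. By Hoeffding's inequality, $|\bar x_{1,j}-q_j(x)|\le\eta$ except with probability $2e^{-\eta^2R/(2d\Lambda^2)}$.

Now condition on layers $1,\dots,\ell$, and suppose the outputs of layer $\ell$ are at most $3\sqrt d$. A pre-activation in layer $\ell+1$ is a sum of independent terms bounded by $6\sqrt{d\Lambda/R}$. Its mean is $(W_{\ell+1}\bar x_\ell)_i$ and its variance is at most $12d^2\Lambda^{3/2}R^{-1/2}$. By Bernstein's inequality it is within $\eta$ of its mean, except with probability $2e^{-c\eta^2\sqrt R/(d\Lambda)^2}$.

Suppose none of these deviations occurs. Since $\psi$ and $W_\ell$ are 1-Lipschitz, induction shows that $\bar x_\ell$ is within $\varepsilon/4+\ell\sqrt d\,\eta\le\varepsilon/2$ of the target's activations. This maintains the bound $3\sqrt d$ on the outputs, and gives $\|g(x)-f(x)\|\le\varepsilon/2$.

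Both $f$ and $g$ are $(dR)^L$-Lipschitz. It therefore suffices to have this estimate on a net of mesh $\varepsilon/(4(dR)^L)$, which has at most $(12(dR)^L/\varepsilon)^d$ points. For $R=\lceil(2dL\Lambda/\varepsilon)^C\rceil$, a union bound over the net and the neurons gives success probability at least $1/2$. Repeating the construction on $\lceil\log_2(1/\delta)\rceil$ disjoint sets of hidden neurons finishes the proof. ∎

### A.2 Proof of Lemma 2

Assume $u\ne0$, and let $\gamma\le1/100$ be a small absolute constant.

**A family of roundings.** For $|a|\le\gamma$, let $U_a$ be uniform on $[a-0.9,a+0.9]$. Let $O$ be the signed measure with density $12w$ on $[-\frac12,\frac12]$. It has mass $0$, first moment $1$ and total variation $3$. Define
$$Q_a(\rho,\tau)=\tfrac{1-\tau}5(\delta_0+aO)+\tfrac{\tau+4\rho}5\,\delta_a+\tfrac{4(1-\rho)}5\,U_a.$$
For $0\le\rho,\tau\le1/2$ this is a probability measure with mean $a$. Its Fourier transform is $\varphi+\tau s+\rho e^{ia\xi}b$, where
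$$\varphi=\tfrac15(1+a\hat O)+\tfrac45\hat U_a,\qquad s=\tfrac15(e^{ia\xi}-1-a\hat O),\qquad b=\tfrac45\Big(1-\frac{\sin0.9\xi}{0.9\xi}\Big).$$
We have $\varphi+s=e^{ia\xi}(1-b)$ and $0\le b\le\min(1,\xi^2)$. Taylor's theorem gives $|s|\le\gamma\xi^2$. We claim that
$$|\varphi|+\tfrac32|s|+\tfrac18b\le1. \tag{3}$$
For $|\xi|\ge100$, this follows from $|\varphi|\le0.22$ and $|s|\le0.41$. For $|\xi|\le100$ we have $b\ge c\xi^2$, so $|s|\le b/4$ when $\gamma$ is small. Then (3) follows from $|\varphi|\le1-b+|s|$.

**Extrapolation.** Put $h=\gamma/(10^4T^2)$. For $K\le8T$, let $c^K_0,\dots,c^K_K$ be the Lagrange weights that evaluate a polynomial of degree $K$ at $1$ from its values at $0,h,\dots,Kh$. Then $|c_k^K|\le h^{-K}$.

Let $H_K(j)=\sum_kc^K_k(kh)^j$, which equals $1$ for $j\le K$. For $j>K$, Newton's interpolation formula and the mean value theorem for divided differences give
$$0\le H_K(j)\le\sum_{i\le K}\binom ji(Kh)^{j-i}\le\sum_{l\ge j-K}\big(K(K+1)h\big)^l\le8^{K-j}.$$
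Thus $0\le H_K(j)\le\min(1,8^{K-j})$ for all $j$.

For $a\in[-\gamma,\gamma]^d$ define
$$\mu_a=\sum_{k\le T}\sum_{k'\le8T}c^T_k\,c^{8T}_{k'}\bigotimes_{i=1}^dQ_{a_i}(kh,k'h).$$
This signed measure has mass one and mean $a$. Expand
$$\prod_i\big(\varphi_i+\tau s_i+\rho e^{ia_i\xi_i}b_i\big)=\sum_{j,l}g_{jl}\,\rho^j\tau^l.$$
Then $\hat\mu_a(\xi)=\sum_{j,l}g_{jl}H_T(j)H_{8T}(l)$.

If $H_{8T}$ is replaced by $1$, the sum becomes $e^{ia\cdot\xi}\,\mathbb EH_T(M)$, where $M$ is a sum of independent Bernoulli variables with means $b_i$. Moreover,
$$0\le1-\mathbb EH_T(M)\le\Pr(M>T)\le\min(1,\|\xi\|^2/T).$$
The replacement changes the sum by at most
$$8^T(\tfrac23)^{8T}\sum_{j\ge0,\;l\ge1}|g_{jl}|\,8^{-j}(\tfrac32)^l\le2^{-T}\Big[\prod_i\big(|\varphi_i|+\tfrac32|s_i|+\tfrac{b_i}8\big)-\prod_i\big(|\varphi_i|+\tfrac{b_i}8\big)\Big].$$
By (3), the bracket is at most $\min(1,\frac32\sum_i|s_i|)\le\min(1,\|\xi\|^2)$. Hence $|\hat\mu_a(\xi)-e^{ia\cdot\xi}|\le2\min(1,\|\xi\|^2/T)$, and (2) gives
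$$\Big|\int\psi(w\cdot x)\,d\mu_a-\psi(a\cdot x)\Big|\le2\|x\|/\sqrt T. \tag{4}$$

**The rule.** The atom at $a_i$ is not available, so we spread it out. Put $a^0=\gamma u/(2\|u\|_\infty)$. Let the $a_i$ be independent and uniform on intervals of length $\gamma/\sqrt T$ centered at $a_i^0$. Then $|\mathbb E\psi(a\cdot x)-\psi(a^0\cdot x)|\le\|x\|/\sqrt T$.

The law $\mathbb EQ_{a_i}(kh,k'h)$ consists of an atom at zero and a density bounded by
$$\tfrac49+\tfrac65\gamma+8Th\sqrt T/\gamma<\tfrac12,$$
so it is available. Choose $(k,k')$ uniformly, prune the coordinates independently to these laws, and return
$$r=\frac{2\|u\|_\infty}\gamma\,(T+1)(8T+1)\,c^T_k\,c^{8T}_{k'}.$$
The cost is at most $T^{CT}$. The quasi neuron equals $\frac{2\|u\|_\infty}\gamma\mathbb E\int\psi(w\cdot x)\,d\mu_a$, so (4) and homogeneity prove the lemma. ∎

### A.3 Proof of Lemma 4

Put $a=\gamma u$ for a small absolute constant $\gamma$, and define
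$$v_i=\max\big(\sqrt{6|a_i|},\,1/T\big)\le\tfrac14,\qquad S(\xi)=\sum_iv_i^3\xi_i^2.$$
We may assume that $T$ exceeds a large constant and that $d\le T^4$. We first build a bounded function that approximates $e^{ia\cdot\xi}$ when $S(\xi)\le cT$, and then turn it into a pruning rule.

**The rounding.** Let $A_i$ have density $\frac14+\frac{3a_iw}{2v_i^3}$ on $[-v_i,v_i]$ and its remaining mass at zero. It is available and has mean $a_i$. Write $\varphi_i=\hat A_i(\xi_i)$, and drop the index for the moment. Then
$$1-\mathrm{Re}\,\varphi=\frac v2\Big(1-\frac{\sin v\xi}{v\xi}\Big),$$
so $|\varphi|\ge3/4$. Define $\beta\ge0$ and $\theta\in(-\pi,\pi]$ by $e^{ia\xi}=\varphi\,e^{\beta+i\theta}$.

For independent $w,w'\sim A$ we have $1-|\varphi|^2=\mathbb E[1-\cos\xi(w-w')]$. Since the atom has mass at least $1/2$, this is at least $1-\mathrm{Re}\,\varphi$. Also $1-|\varphi|\le1-\mathrm{Re}\,\varphi$. Thus $\beta$ is within constant factors of $v\min(1,v^2\xi^2)$. Since $\mathbb E|w-a|\le v^2$ and $\mathrm{Var}(w)\le v^3$,
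$$|\theta|\le C|e^{ia\xi}-\varphi|\le C\min(1,\,v^2|\xi|,\,v^3\xi^2).$$
Treating $v|\xi|\le1$ and $v|\xi|>1$ separately, and reading $0/0$ as $0$, we obtain
$$\beta_i+\theta_i^2/\beta_i\le Cv_i^3\xi_i^2,\qquad|\theta_i|\le CT\beta_i. \tag{5}$$

From now on, set $\beta_i=\theta_i=0$ whenever $|\xi_i|>T^2$. Assign coordinate $i$ to the class $\lambda$, where $|\lambda|$ is the least power of two that is at least $\max(1,|\theta_i|/\beta_i)$, and $\lambda<0$ exactly when $\theta_i<0$. The classes lie in a fixed set $\mathcal I$ with $|\mathcal I|\le C\log T$ and $|\lambda|\le CT$. Define
$$\beta=\sum_i\beta_i,\qquad y_\lambda=\sum_{i\text{ in class }\lambda}\theta_i/\lambda.$$
Then $\sum_i\theta_i=\sum_\lambda\lambda y_\lambda$. By the definition of the classes and (5),
$$0\le y_\lambda\le\beta\le CS(\xi),\qquad\lambda^2y_\lambda\le CS(\xi). \tag{6}$$

**Correcting the phase.** Let $\Gamma_k(y)=e^{-y}\sum_{j\le k}y^j/j!$. For $y\ge0$ this is a Poisson probability, and $1-\Gamma_k(y)\le2^{-k}e^y$. For complex $y$, we have $|\Gamma_k(y)|\le2^ke^{|y|/2-\mathrm{Re}\,y}$.

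Put $k=\lceil200\log T\rceil$, $B=C_1^2k^4T$ and $s=(TB)^{-1/2}$, where $C_1$ is a large constant. For $\lambda\in\mathcal I$, put $\alpha=k\lambda^2/(4T)$ and $g(y)=e^{i\lambda y}\Gamma_k(\alpha y)$. If $|\mathrm{Im}\,t|\le s$, then $z=\sqrt B\sin t=z_1+iz_2$ has $|z_2|\le2/\sqrt T$, and
$$\log|g(z^2)|\le k+2|\lambda z_1z_2|-\tfrac\alpha2z_1^2+\tfrac{3\alpha}2z_2^2\le k+\Big(\frac{2\lambda^2}\alpha+\frac{3\alpha}2\Big)z_2^2\le Ck.$$
So the even, $\pi$-periodic function $g(B\sin^2t)$ has $j$-th Fourier coefficient at most $e^{Ck-2s|j|}$.

Truncate its series at $D=\lceil C_2k/s\rceil\le CT\log^3T$, where $C_2$ does not depend on $C_1$. This gives a polynomial $P_\lambda$ of degree at most $D$ that is within $e^{-k}$ of $g$ on $[0,B]$. Consequently,
$$|P_\lambda|\le1+e^{-k}\ \text{ on }[0,B],\qquad|P_\lambda(y)-e^{i\lambda y}|\le2T^{-80}\ \text{ if }0\le\lambda^2y\le T.$$
We choose $C_1$ large enough that $B\ge8|\mathcal I|D$.

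Define
$$F(\xi)=\Big(\prod_i\varphi_i\Big)\,e^\beta\,\Gamma_D(\beta)\prod_{\lambda\in\mathcal I}P_\lambda(y_\lambda).$$
Note that $|\prod_i\varphi_i|\le e^{-\beta}$. If $\beta\le B$, then $|F|\le2$. If $\beta>B$, Chebyshev's bound on polynomial growth gives $|P_\lambda(y_\lambda)|\le2(4\beta/B)^D$. Together with $\Gamma_D(\beta)\le2^De^{-\beta/2}$, this gives $|F|\le1$.

If $S(\xi)\le c_1T$ for a small constant $c_1$, then all $|\xi_i|\le T^2$, and the right sides in (6) are at most $T$. Hence
$$|F|\le2\ \text{ everywhere},\qquad|F(\xi)-e^{ia\cdot\xi}|\le T^{-40}\ \text{ if }S(\xi)\le c_1T. \tag{7}$$

**Restricting the weights to $[-1,1]$.** Let $\zeta$ have independent coordinates with density proportional to $(\sin(y/200)/y)^{200}$. Their characteristic function $J$ vanishes outside $[-1,1]$ and satisfies $J(w)\ge1-Cw^2$. So $\prod_iJ(a_i)\ge1/2$ when $\gamma$ is small.

We have $\mathbb ES(\zeta)\le C\sum_iv_i^3\le Cd^{1/4}\le c_1T/8$ and $\sum_iv_i^6\le C$. The Marcinkiewicz–Zygmund inequality then bounds the 40th central moment of $S(\zeta)$ by a constant. Thus $\Pr(S(\zeta)>c_1T/4)\le CT^{-40}$. By (7), $|\mathbb EF(\zeta)|\ge1/4$, and $\tilde F(\xi)=\mathbb EF(\xi+\zeta)/\mathbb EF(\zeta)$ satisfies
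$$\tilde F(0)=1,\qquad|\tilde F|\le C,\qquad|\tilde F(\xi)-e^{ia\cdot\xi}|\le CT^{-40}\ \text{ if }S(\xi)\le c_1T/4. \tag{8}$$

**The rule.** The function $F/\prod_i\varphi_i$ is a polynomial of degree at most $D'=(|\mathcal I|+1)D$ in $\beta$ and the $y_\lambda$. Its coefficients have absolute sum at most $C^{D'}$, because each $P_\lambda$ is bounded by $2$ on $[0,1]$. Each of its variables is a sum over $i$ of a function of $\xi_i$ alone, bounded by $\pi$ and supported on $[-T^2,T^2]$.

Expanding, $F$ is a linear combination, with absolute coefficient sum at most $(Cd)^{D'}$, of terms
$$\prod_{i\in E}(\varphi_ig_i)(\xi_i)\prod_{i\notin E}\varphi_i(\xi_i).$$
Here $|E|\le D'$, and each $g_i$ is bounded by $1$ and supported on $[-T^2,T^2]$.

Average such a term over $\zeta$. A factor with $i\notin E$ becomes the transform of $J(w)\,dA_i(w)$. A factor with $i\in E$ becomes the transform of $J(w)p_i(w)\,dw$, where
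$$p_i(w)=\frac1{2\pi}\int e^{-iwy}(\varphi_ig_i)(y)\,dy,\qquad|p_i|\le T^2.$$
To realize the term, keep the coordinates in $E$, prune the others to the laws $A_i$, and use the coefficient $\prod_{i\in E}2p_i(\tilde w_i)\prod_iJ(\tilde w_i)$.

Sampling a term in proportion to its absolute coefficient now gives a complex $r$ with $\mathbb E[re^{i\xi\cdot\tilde w}]=\tilde F(\xi)$ and
$$|r|\le(CdT^2)^{D'}\le\exp(CT\log^5T).$$
Return $\mathrm{Re}\,r$. The resulting real measure $\mu$ has transform $\frac12\big(\tilde F(\xi)+\overline{\tilde F(-\xi)}\big)$, which also satisfies (8).

**The error.** Fix $0<\|x\|\le1$ and put $G(\omega)=\hat\mu(\omega x)-e^{i\omega a\cdot x}$. This function is bounded by $C$ and has spectrum in $[-\sqrt d,\sqrt d]$. Bernstein's inequality for band-limited functions gives $|G''|\le Cd\le CT^4$. Moreover, $|G|\le CT^{-40}$ on $[0,\omega_0]$, where $\omega_0^2=c_1T/(4S(x))\ge1$.

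Since $G(0)=0$, evaluating at $\omega=T^{-22}$ gives $|G'(0)|\le CT^{-18}$. This bounds the first term of (2). Since $\mathrm{Re}\,G$ is even, $|\mathrm{Re}\,G|\le C\min(T^{-40},T^4\omega^2)$ on $[0,\omega_0]$. The integral in (2) is therefore at most $CT^{-18}+C/\omega_0$ in absolute value. The lemma follows from $v_i^3\le C(|u_i|^{3/2}+T^{-3})$. ∎

## B Lower bound on the width

### B.1 Two distributions with matching moments

**Lemma 7.** *For every integer $m\ge1$, there are symmetric probability measures $P^+,P^-$ on $[-2m,2m]$ with second moments at most $C$ and the following property. The function $\Delta=\hat P^+-\hat P^-$ satisfies $0\le\Delta(\theta)\le2\theta^{2m}$ everywhere, and $\Delta\ge c$ on $[\pi-c,\pi]$.*

*Proof.* Let $\chi(s)=\max(2s-1,0)^5$ and $G(\theta)=\mathbb E\chi(X/2m)$, where $X\sim\mathrm{Bin}(2m,\sin^2\frac\theta2)$. Then $G=\sum_{|t|\le2m}g_te^{it\theta}$ is even, with $G(0)=0$, $G(\pi)=1$ and
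$$0\le G(\theta)\le\Pr(X\ge m)\le4^m\sin^{2m}\tfrac\theta2\le\theta^{2m}.$$

The $j$-th derivative of a Bernstein polynomial of $\chi$ is bounded by $\sup|\chi^{(j)}|$. So the first four derivatives of $G$ are bounded independently of $m$. It follows that $|g_t|\le C(1+|t|)^{-4}$ and that $G\ge1/2$ on $[\pi-c,\pi]$. The positive and negative parts of $(g_t)$ have the same mass, which lies in $[\frac12,C]$. Normalizing them gives $P^\pm$. ∎

For $\theta\in\mathbb R^n$, put $\Delta_n(\theta)=\prod_j\hat P^+(\theta_j)-\prod_j\hat P^-(\theta_j)$. Replacing one factor at a time gives
$$|\Delta_n(\theta)|\le\min\Big(2,\;2\sum_j\theta_j^{2m}\Big). \tag{9}$$

### B.2 Geometry of pruned neurons

**Lemma 8.** *There are constants $c_0,c_2>0$ such that the following holds for large $p$, $n=\lfloor c_2p\rfloor$ and $N\le e^{\sqrt p}$. There is a matrix $W\in\mathbb R^{n\times p}$ with entries bounded by $1/\sqrt p$, singular values in $[\frac12,1]$ and row space $E$ such that, with probability at least $1-e^{-cp^{3/4}}$, every pruning $w$ of each of $N$ uniform vectors in $[-1,1]^p$ satisfies:*

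*(i) $\mathrm{dist}(w,E)\ge c_0\|w\|$;*

*(ii) $\min(1,\|Ww\|_\infty)\le2p^{-1/8}\|w\|$.*

*Proof.* Draw the entries of $W$ uniformly from $[-p^{-1/2},p^{-1/2}]$. A $p\times n$ matrix with independent, centered, isotropic, subgaussian rows has singular values within $C(\sqrt n+t)$ of $\sqrt p$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to $\sqrt{3p}\,W^\top$. For a small $c_2\le1/2$, the event $\mathcal E$ that the singular values of $W$ lie in $[\frac12,1]$ has probability at least $1/2$.

Fix a unit vector $w$, and let $c_0\le1/4$. If $\mathcal E$ holds and (i) fails, then $\|W^\top t-w\|\le2c_0$ for some $t$ in a fixed $c_0$-net of $\{\frac34\le\|t\|\le\frac52\}$. This net has at most $(6/c_0)^n$ points.

For each such $t$, the coordinates of $W^\top t$ are independent and log-concave, with variance at least $1/(6p)$. A log-concave density of variance $\sigma^2$ is bounded by $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). Comparing with the volume of a ball gives $\Pr(\|W^\top t-w\|\le2c_0)\le(21c_0)^p$. For small $c_0$, the union over the net has probability at most $8^{-p}$.

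There are at most $N2^p\le4^p$ pruned vectors. By Fubini's theorem, some fixed $W\in\mathcal E$ satisfies (i) for all of them, except with probability $2^{1-p}$.

For (ii), a Chernoff bound shows that, except with probability $Ne^{-p^{3/4}/3}$, each unpruned vector has at most $2p^{3/4}$ entries of magnitude at most $p^{-1/4}$. If $\|w\|\ge p^{1/8}$, then (ii) is immediate. Otherwise $w$ has at most $p^{3/4}$ larger entries, and so at most $3p^{3/4}$ nonzero entries. Then $\|Ww\|_\infty\le\|w\|_1/\sqrt p\le\sqrt3\,p^{-1/8}\|w\|$. ∎

### B.3 Proof of Theorem 6

Let $m=\lfloor c_3T\rfloor$, where $c_3\le1$ is a small constant chosen below. The assumption $d\ge\varepsilon^{-20}$ gives $m\le d^{0.35}$.

Take $p=d$ in case (a) and $p=\lfloor d/2\rfloor$ in case (b). Let $W,n,E$ be as in Lemma 8, and work on the event of that lemma. Let $Z$ be a standard Gaussian vector on $E^\perp$, divided by $4\sqrt p$. Put $h=C_3\varepsilon/\sqrt n$. In both cases the target is
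$$f(x)=n^{-1/2}\sum_{j=1}^n\psi\big((W_1x)_j\big).$$

**The test measures.** In case (a), take $W_1=W$. For $s=\pm$, let $\mu^s$ be the law of
$$x=hW^\top(WW^\top)^{-1}t+Z,\qquad t\sim(P^s)^{\otimes n}.$$
Put $\mu=\mu^+-\mu^-$. Here $W_1x=ht$.

In case (b), write $x=(y,z)\in\mathbb R^n\times\mathbb R^p$. Any remaining coordinates are ignored by the target and set to zero in the test. Take $W_1=\frac13[\,I,\ (WW^\top)^{-1}W\,]$, which has norm at most one. Let $\mu^{s,s'}$ be the law of
$$y=ht,\qquad z=hW^\top t'+Z,\qquad t\sim(P^s)^{\otimes n},\quad t'\sim(P^{s'})^{\otimes n}.$$
Put $\mu=\sum_{s,s'=\pm}ss'\mu^{s,s'}$. Here $W_1x=h(t+t')/3$.

The variables $t,t',Z$ are independent. In both cases $\mu$ is symmetric, has mass zero, and has total variation at most $4$.

**The target has large correlation.** By (1), $|\int f\,d\mu|$ equals
$$\frac{h\sqrt n}\pi\int_0^\infty\frac{\Delta(\theta)}{\theta^2}\,d\theta\quad\text{in (a)},\qquad\frac{h\sqrt n}{3\pi}\int_0^\infty\frac{\Delta(\theta)^2}{\theta^2}\,d\theta\quad\text{in (b)}.$$
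By Lemma 7, we can fix $C_3$, independently of $m$, so that both are at least $10\varepsilon$.

**Pruned neurons have small correlation.** Let $w$ be a pruned row. In case (a), put $\varsigma=\mathrm{dist}(w,E)/(4\sqrt p)\le1$. By (9) and $\|(WW^\top)^{-1}W\|\le2$,
$$|\hat\mu(\omega w)|\le K(b\omega)^{2m}e^{-\varsigma^2\omega^2/2} \tag{10}$$
with $K=2$ and $b=2h\|w\|$. Lemma 8(i) gives $b^2\le C\varepsilon^2\varsigma^2$.

In case (b), write $w=(w',w'')$ and put $\varsigma=\mathrm{dist}(w'',E)/(4\sqrt p)\le1$. Then
$$\hat\mu(\omega w)=\Delta_n(h\omega w')\,\Delta_n(h\omega Ww'')\,e^{-\varsigma^2\omega^2/2}.$$
Since $\|w'\|_\infty\le1$, Lemma 8(ii) and (9) give (10) with $K=4n$ and $b=2hp^{-1/8}\|w''\|$. Lemma 8(i) gives $b^2\le C\varepsilon^2d^{-1/4}\varsigma^2$.

So $b^2\le C\varsigma^2/T$ in both cases. If $\varsigma=0$, the transform vanishes. Otherwise, (1) and (10) yield
$$\Big|\int\psi(w\cdot x)\,d\mu\Big|\le\frac K\pi\int_0^\infty b^{2m}\omega^{2m-2}e^{-\varsigma^2\omega^2/2}\,d\omega\le K\varsigma\Big(\frac{2mb^2}{\varsigma^2}\Big)^m\le Ke^{-m}, \tag{11}$$
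provided $c_3$ is small enough.

**The test lies almost entirely in the unit ball.** We have $t_j^2\le4m^2$ and $\mathbb Et_j^2\le C$, so $\mathbb Ee^{t_j^2/4m^2}\le e^{C/m^2}$. For $\varepsilon\le\varepsilon_0$, it follows that
$$\Pr\big(h\|t\|>\tfrac14\big)\le\exp\Big(\frac{Cn}{m^2}-\frac1{64h^2m^2}\Big)\le\exp\Big(-\frac{cn}{\varepsilon^2m^2}\Big)\le e^{-cd^{0.4}}.$$
The same bound holds for $t'$, and $\Pr(\|Z\|>\frac12)\le e^{-p/2}$. Outside these events, $\|x\|\le1$. By the Cauchy–Schwarz inequality,
$$\int_{\|x\|>1}\|x\|\,d|\mu|\le Ce^{-cd^{0.4}}\le e^{-m}/\sqrt d.$$

**Conclusion.** Suppose $g(x)=\sum_{k\le N}r_k\psi(w_k\cdot x)$ is within $\varepsilon$ of $f$ on the unit ball, where the $w_k$ are pruned rows. Put $A=\sum_k|r_k|$. Everywhere, $|f(x)-g(x)|\le(1+A\sqrt d)\|x\|$. Integrating against $\mu$ and using (11) gives
$$10\varepsilon-AKe^{-m}\le\Big|\int(f-g)\,d\mu\Big|\le4\varepsilon+(1+A)e^{-m}.$$
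When $\varepsilon_0$ is small, $m\ge4\log(K/\varepsilon)$ in both cases, so this forces $A\ge e^{m/2}$. For a sufficiently small $c$, that is impossible when $N\le e^{cT}$ and every $|r_k|\le e^{cT}$. ∎
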